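# Near-Optimal Priors for Bounded-Horizon Type-Based Planning Are Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent facing an unknown player can list candidate behaviours, or types, place a prior over them, and plan against its posterior. Albrecht, Crandall and Ramamoorthy showed experimentally that the prior affects long-term payoffs, and asked whether priors can be computed with useful error bounds. We answer this for long-run regret, assuming positive priors, payoffs in $[0,1]$, and finitely many types which include the true one. Relative to the best prior, no non-trivial bound is possible. Fix any planning depth or discount factor below one, and any $\varepsilon>0$. It is undecidable whether priors can make the regret arbitrarily small against all types, or every prior leaves regret at least $1-\varepsilon$ against most types. Consequently, every algorithm for computing priors falls at least $1-\varepsilon$ short of the optimum on some game. This holds for memoryless types with strictly positive response probabilities, in games whose numbers of actions and types depend only on the horizon and $\varepsilon$. We also determine the best absolute bound for discounted planning when the other player responds only to our current action. With effective horizon $H$ and a sufficiently large number $k$ of types, the worst-case regret of the best prior has order $\min\{1,\sqrt{k/H}\}$.

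## 1. Introduction

A Bayesian player whose hypotheses include the truth eventually predicts the course of play correctly (Kalai and Lehrer, 1993). This need not make its payoffs good, since it may never try the actions about which it is wrong. Which actions it tries depends on its prior and on how far ahead it plans.

Albrecht et al. (2016) studied this dependence for the algorithm *Harsanyi-Bellman Ad Hoc Coordination* (HBA). They compared ten methods for computing priors from a given set of types and found lasting effects on payoffs. They suggested that priors could therefore be computed automatically, and left open whether this can be done with error bounds.

There are two natural kinds of bound. Can a computed prior be nearly as good as the best prior for the same types and planner? And how small a loss can any prior guarantee, compared with knowing the true type? After discussing related work in Section 2 and the model in Section 3, we address both questions:

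- **Section 4** shows that the first kind of bound is impossible at every fixed horizon. The regret of the best positive prior cannot be approximated within any additive error below $1/2$. No algorithm finds a prior within any additive error below $1$ of the optimum. Both constants are trivially attainable.

- **Section 5** shows that, with discounting and $k\ge10^7$ types, there is a game in which every positive prior has regret $\Omega(\min\{1,\sqrt{k/H}\})$ against some type. The Utility prior of Albrecht et al., with a large enough exponent, matches this rate throughout our model.

Section 6 concludes.

## 2. Related Work

### 2.1. Prior Beliefs and Incomplete Learning

Rothschild (1974) showed that an impatient Bayesian may settle on an inferior action forever. Harrison et al. (2012) and Banihashem et al. (2023) prove such failures for myopic agents. Fudenberg and He (2026) show that regret vanishes as patience grows, for a fixed problem and a suitable fixed prior. We instead fix the patience and optimise over priors.

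The closest structural result is due to Slivkins et al. (2025). For finite reward structures, they characterise when the greedy algorithm succeeds from *all* warm-up data, by a condition which can be checked directly. We ask whether a Bayesian planner succeeds from *some* prior, and show that this is undecidable even for the greedy planner.

The game in Section 5 is the usual hard instance for bandits (Auer et al., 2002) with a safe action added. The usual lower bound concerns the first $H$ rounds and applies to all algorithms. It does not bound long-run regret, which standard bandit algorithms drive to zero.

### 2.2. Prior Beliefs in Artificial Intelligence

Leike and Hutter (2015a) construct bad universal priors, and Simchowitz et al. (2021) bound the effect of a misspecified prior. Favouring hypotheses of high value goes back to Kumar and Becker (1982), and is used by Sunehag and Hutter (2015) and Zhang (2022). Our upper bound adapts this idea and serves to show that our lower bound is tight.

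Known uncomputability results concern planning with changing hidden states (Madani et al., 2003) or with universal hypothesis classes (Leike and Hutter, 2015b). In our games, planning can be a one-step maximisation over finitely many types, and the difficulty lies in choosing the prior. The proof uses counter machines (Minsky, 1967) and the quadratic scoring rule (Brier, 1950). Repeating an unreliable simulation until one run succeeds is familiar from Condon and Lipton (1989).

## 3. Model and Algorithm

### 3.1. Response Games

**Definition 1.** A *response game* consists of finite sets of actions $A$, responses $O$ and types $\Theta$, a payoff function $u:A\times O\to[0,1]$, and response distributions $p_\theta(\cdot\mid a)$. The other player has a fixed type $\theta\in\Theta$. In round $t=0,1,\dots$, we choose $a_t$, observe $o_t\sim p_\theta(\cdot\mid a_t)$, and receive $u(a_t,o_t)$.

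This is a stochastic Bayesian game with memoryless types and a pure type distribution. A round takes two steps: our action leads from a hub state to a state $s_a$, where the other player responds and play returns to the hub. Our negative results therefore apply to the general model of Albrecht et al. We measure time in rounds.

Let $r(\theta,a)$ be the expected payoff of $a$ against $\theta$, and let $g(\theta)=\max_a r(\theta,a)$. All priors $P$ are positive on $\Theta$, as in Theorem 1 of Albrecht et al. (2016).

### 3.2. Harsanyi-Bellman Ad Hoc Coordination

HBA maintains the Bayesian (product) posterior $\mu_t$. It plans either with a discount factor $\gamma<1$ or to a depth $h\ge1$. Its *horizon* is $H=1/(1-\gamma)$ or $H=h$, respectively.

For weights $w\in\mathbb R_{\ge0}^\Theta$, let $V(w)$ be the supremum over strategies of the $w$-weighted expected payoff, discounted or summed over $h$ rounds. Let $F=\gamma V$ in the first case, and let $F$ be the $(h-1)$-round value in the second. Put $w^{a,o}(\theta)=w(\theta)p_\theta(o\mid a)$ and

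$$Q(w,a)=\sum_\theta w(\theta)r(\theta,a)+\Lambda(w,a),\qquad \Lambda(w,a)=\sum_oF(w^{a,o}).$$

Then $V(w)=\max_aQ(w,a)$. In each round, HBA chooses a maximiser of $Q(\mu_t,\cdot)$. Our results hold for any tie-breaking rule.

**Definition 2.** The *long-run regret* of $P$ against $\theta$, and the *optimal regret* of the game, are

$$R(\theta,P)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E_\theta[g(\theta)-r(\theta,a_t)],\qquad R^*=\inf_P\max_\theta R(\theta,P).$$

We use two elementary facts. First, $F$ is a supremum of linear forms with coefficients in $[0,H]$. It is therefore positively homogeneous, subadditive and $H$-Lipschitz in $\ell_1$. With $d_{\rm TV}$ denoting total variation distance, this gives

$$|\Lambda(\mu,a)-\Lambda(\mu,a')|\le2H\sum_\theta\mu(\theta)\,d_{\rm TV}\big(p_\theta(\cdot\mid a),p_\theta(\cdot\mid a')\big).\tag{1}$$

Second, let $\ell_t(\phi)$ be the likelihood ratio of a type $\phi$ to the true type $\theta$ after $t$ rounds. Then $\mathbb E_\theta\ell_t(\phi)\le1$ and

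$$\mathbb E_\theta\big[\sqrt{\ell_{t+1}(\phi)}\;\big|\;\text{past},a_t\big]=\sqrt{\ell_t(\phi)}\,\sum_o\sqrt{p_\theta(o\mid a_t)\,p_\phi(o\mid a_t)}.\tag{2}$$

The last sum is at most 1, so $\mathbb E_\theta\sqrt{\ell_t(\phi)}$ is non-increasing in $t$.

## 4. Computability of Prior Beliefs

A prior can improve payoffs by favouring a false type which draws HBA to an informative action.

**Example 1.** Let $h=1$. There are two equally likely types. Each has an action which pays 1 against it and 0 against the other. A safe action pays 0.6 and reveals nothing, while a test action pays 0 and reveals the type. HBA plays safe forever. Now add a third type, with prior probability 0.8, against which the test pays 1 and the first two actions pay 0. HBA tests once and has no long-run regret.

We call such a type a *lure*. In our construction, the beliefs over four lures carry out a computation, and HBA tests whenever the computation halts.

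By Minsky (1967), there is a deterministic two-counter machine $M$ for which halting from counter values $(n,0)$ is undecidable. Each step depends on the state and on which counters are zero, and changes each counter by at most one, keeping it non-negative. Number the states $1,\dots,N$, with 1 initial and $N$ halting. We may assume that $M$ empties its counters before halting. Let $T_n\le\infty$ be its running time on $(n,0)$.

**Theorem 1.** For every integer $H\ge1$ and every $\varepsilon\in(0,1)$, there are a constant $C$ and a computable sequence of response games $\Gamma_n$ with the following properties. The games have the same actions, responses, rational payoffs and number of types, and all response probabilities are positive rationals. For HBA with any horizon at most $H$:

(i) If $T_n<\infty$, then $R^*=0$ in $\Gamma_n$.

(ii) If $T_n\ge C+\log_2(1/\min_\theta P(\theta))$, then $R(\theta,P)\ge1-\varepsilon$ for at least a fraction $1-\varepsilon$ of the types. In particular, this holds for every prior when $T_n=\infty$.

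**Corollary 1.** Fix the planning depth or discount factor.

(a) It is undecidable whether $R^*=0$ or $R^*\ge1-\varepsilon$ in $\Gamma_n$. Hence no algorithm approximates $R^*$ in all rational response games within a fixed additive error below $1/2$.

(b) Suppose an algorithm outputs a positive rational prior for each $\Gamma_n$. For infinitely many $n$ with $R^*=0$, its prior has regret at least $1-\varepsilon$ against at least a fraction $1-\varepsilon$ of the types.

*Proof.* Part (a) is immediate. For (b), let $P_n$ be the output and $t_n=C+\log_2(1/\min_\theta P_n(\theta))$. Suppose only finitely many $n$ satisfy $t_n\le T_n<\infty$. Then halting could be decided by running $M$ for at least $t_n$ steps and consulting a finite table. Thus (i) and (ii) both apply for infinitely many $n$. □

The proof of (b) uses only a computable positive lower bound on the prior probabilities. Good priors may thus require probabilities smaller than any such bound. The rest of this section proves Theorem 1.

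### 4.1. Beliefs as Configurations

A *configuration* is a pair $c=(s,x)$ with $x=(x_0,x_1,x_2,x_3)$ a vector of non-negative integers. It is of one of two kinds:

- *working*: $1\le s\le N$ and $x_0=x_3=0$, with $x_1,x_2$ the counters of $M$;
- *idle*: $s=0$ and $\min_dx_d=0$.

Put $\sigma_s=1+s/N$. We encode $c$ by

$$y(c)=(4^{-x_0},\,4^{-x_1},\,4^{-x_2},\,\sigma_s4^{-x_3}),$$

and write $\nu(c)$ for the probability vector proportional to $y(c)$. The halting configuration $c^*=(N,\mathbf 0)$ has $\nu(c^*)=(1,1,1,2)/5$.

The *view* of $c$ is $v=(s,\{d:x_d=0\})$. Let $X_v$ be the closure of the set of all $\nu(c)$ with view $v$. These finitely many compact sets are disjoint. Indeed, if $s=0$, each coordinate either equals the maximum or is at most a quarter of it, as specified by the view. If $s\ge1$, the maximum is $\nu_3$, and $\nu_0/\nu_3=1/\sigma_s\in[1/2,1)$. Each of $\nu_1,\nu_2$ then equals $\nu_0$ or is at most $\nu_0/4$, again as specified by the view.

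Fix a rational $\delta\in(0,1/30)$ such that the Euclidean distance between any two of these sets exceeds $62\delta$.

The *regular successor* of a configuration is given by four rules:

1. If $s=0$ and $x\ne\mathbf 0$, decrease every positive $x_d$ by one.
2. From $(0,\mathbf 0)$, go to $(1,(0,n,0,0))$.
3. If $1\le s<N$, perform one step of $M$.
4. From $(N,x)$, go to $(0,x)$.

Each rule multiplies $y(c)$ coordinatewise by a positive rational vector $f^v$, which depends only on the view $v$ and on $n$.

For $e\in\{0,1,2,3\}$, *fault $e$* acts as follows. Set $s=0$, add $J$ to every $x_d$ with $d\ne e$, and subtract the resulting minimum from all coordinates. The integer $J$ is chosen below.

### 4.2. The Games

Choose a rational $\eta\in(0,\varepsilon/8]$ and put

$$\tau=\frac{\eta}{4H},\qquad\kappa=\frac{\tau\delta^2}{100H}.$$

Choose integers $J$ and $K$ with $6\cdot4^{-J}\le\kappa$ and $4+1/(\eta\tau)\le\varepsilon(K+4)$. Put $\zeta=\min\{\kappa,1/(2J+2)\}$.

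**Types and responses.** There are $K$ *targets* $\theta_1,\dots,\theta_K$ and four lures $\lambda_0,\dots,\lambda_3$. The responses are *hit*, *miss*, and a name for each type. The four names of lures are *faults*, and the other $K+2$ responses are *regular*.

**Actions and payoffs.**

- The *safe* action pays $2\eta$.
- *Probe* $j$, for $1\le j\le K$, pays 1 on a hit and 0 otherwise.
- *Forecast* $z$ pays $S(z,d)=1-\frac14\|z-\mathbf e_d\|^2\in[\frac12,1]$ if the response names $\lambda_d$, and 0 otherwise.

Here $\mathbf e_d$ is a unit vector, and $z$ ranges over a fixed finite rational $(\delta/2)$-net of the probability simplex in $\mathbb R^4$. Assign to each $z$ the view $v(z)$ of a nearest set $X_v$. Call $z$ a *test* if $\|z-\nu(c^*)\|\le\delta$.

**Targets.** Let $\rho$ give a hit with probability $\eta$ and a miss otherwise. Target $\theta_i$ responds according to $\rho$, with two exceptions. To probe $i$ it gives a hit with probability $1-\eta$ and a miss otherwise. To a test it gives its own name with probability $\kappa$ and otherwise follows $\rho$. In all cases we then add *noise*: with probability $\zeta$, the response is replaced by a uniform element of $O$.

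**Lures.** To the safe action and to probes, all four lures respond with the name of $\lambda_0$, subject to the same noise. For a forecast $z$ whose view $v$ has state $s$, define

$$q_d=\kappa\,\frac{f^v_d}{\max_ef^v_e},\qquad G_{de}=4^{-J[d\ne e]}\,\sigma_s^{[e=3]-[d=3]},\qquad\alpha=G^{-1}(\mathbf 1-q),$$

where brackets denote indicators. Lure $\lambda_d$ gives each regular response with probability $q_d/(K+2)$, and names $\lambda_e$ with probability $G_{de}\alpha_e$.

These probabilities sum to 1. The matrix $G$ has unit diagonal and off-diagonal row sums at most $\kappa$. It is therefore invertible, and $\|\alpha-\mathbf 1\|_\infty\le2\kappa/(1-\kappa)\le3\kappa$. Thus all probabilities are positive rationals, and each lure answers a forecast with its own name with probability at least $1-3\kappa$. Only rule 2 depends on $n$, so the sequence $\Gamma_n$ is computable.

Under every action, a lure gives a fault with probability at least $1-3\kappa$, and a target with probability at most $\kappa$. By Cauchy–Schwarz, the sum in (2) is then at most $2\sqrt{3\kappa}\le1/2$. Hence

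$$\mathbb E_\theta\sqrt{\ell_t(\phi)}\le2^{-t}\quad\text{if one of }\theta,\phi\text{ is a lure and the other a target.}\tag{3}$$

The same bound holds for two distinct lures if the first $t$ actions are always forecasts.

### 4.3. Behaviour of HBA

For a posterior $\mu$, let $m$ be the total probability of the lures, and let $\nu$ be the conditional distribution over them.

**Lemma 1.**

(a) HBA chooses probe $j$ only if $\mu(\theta_j)\ge\tau$.

(b) HBA chooses forecast $z$ only if $m\ge\tau$ and $\|z-\nu\|\le\delta$.

(c) If $m>1-\tau$, HBA chooses a forecast.

*Proof.* We suppress the argument $\mu$. Probe $j$ has expected payoff at most $\mu(\theta_j)+\eta+\kappa$, and its response distribution differs from that of the safe action only under $\theta_j$. By (1),

$$Q(\text{probe }j)-Q(\text{safe})\le3H\mu(\theta_j)+\kappa-\eta.$$

This is negative if $\mu(\theta_j)<\tau$, which proves (a).

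Consider two ideal experiments in which all targets follow $\rho$. In the first, every lure names $\lambda_0$. In the second, every lure names itself. Their continuation values $\Lambda_1,\Lambda_2$ satisfy $0\le\Lambda_2-\Lambda_1\le Hm$, by subadditivity and $0\le F(w)\le H\|w\|_1$.

Under each type, the safe action is within total variation $\kappa$ of the first experiment, and every forecast is within $3\kappa$ of the second. Therefore

$$|Q(\text{safe})-2\eta-\Lambda_1|\le2H\kappa,\qquad|Q(z)-mS(z,\nu)-\Lambda_2|\le9H\kappa,$$

where

$$S(z,\nu)=\sum_d\nu_dS(z,d)=1-\tfrac14\big(\|z-\nu\|^2+1-\|\nu\|^2\big).$$

Since $11H\kappa\le\eta$, we obtain

$$m/2-3\eta\le Q(z)-Q(\text{safe})\le2Hm-\eta.$$

The left side is positive if $m>1-\tau$. Together with (a), this gives (c). The right side is negative if $m<\tau$. Finally, comparing a chosen forecast $z$ with a net point within $\delta/2$ of $\nu$ gives

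$$\|z-\nu\|^2\le\delta^2/4+72H\kappa/\tau\le\delta^2.\qquad\square$$

**Lemma 2.** Suppose that in some round $\nu$ is proportional to the coordinatewise product $\xi\circ y(c)$, where $c$ is a configuration and $\xi\in[1-10\delta,1+10\delta]^4$. Then this remains true in all later rounds, with the same $\xi$, and $c$ evolves as follows:

- The safe action and probes leave $c$ unchanged.
- A forecast with a regular response moves $c$ to its regular successor.
- A forecast whose response names $\lambda_e$ applies fault $e$.

Tests are chosen only at $c^*$. If $\xi=\mathbf 1$, every forecast chosen at $c^*$ is a test.

*Proof.* The lures respond identically to the safe action and to probes, so these leave $\nu$ unchanged.

Each ratio $\nu_d/\nu_d(c)$ lies within $30\delta$ of 1, so $\|\nu-\nu(c)\|\le30\delta$. By Lemma 1(b), a chosen forecast $z$ lies within $31\delta$ of $\nu(c)$. Hence $v(z)$ is the view of $c$.

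A regular response multiplies the lure weights by a vector proportional to $f^{v(z)}$. The name of $\lambda_e$ multiplies them by a vector proportional to column $e$ of $G$, and

$$y_d(c)\,G_{de}=\sigma_s^{[e=3]}\,4^{-x_d-J[d\ne e]}.$$

These are the claimed transitions. Every test has the view of $c^*$, which no other configuration has. The last claim follows from Lemma 1(b). □

The next lemma shows that, without successful tests, no prior makes HBA search through many targets. A skewed prior does not help, because probing levels the weights of the favoured targets until none is worth probing.

**Lemma 3.** Number the targets so that $P(\theta_1)\ge\dots\ge P(\theta_K)$. On any play in which no test is answered with a target's name, HBA never chooses a probe $j>1/(\eta\tau)$.

*Proof.* On such a play, the posterior probabilities of the targets are proportional to weights $w_t(i)$ defined as follows. Initially $w_0(i)=P(\theta_i)$. The weight $w_t(i)$ changes only when probe $i$ is chosen, and is then multiplied by

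$$p_{\theta_i}(o_t\mid\text{probe }i)\,/\,p_{\theta_i}(o_t\mid\text{safe})\ge\eta.$$

Put $W_t=\sum_iw_t(i)$. By Lemma 1(a), choosing probe $i$ requires $w_t(i)\ge\tau W_t$.

Suppose probe $j$ is first chosen in round $T$, and let $W^*=\min_{t\le T}W_t>0$. For $i\le j$ we have $w_0(i)\ge w_0(j)=w_T(j)\ge\tau W^*$. Up to time $T$, any change to $w_t(i)$ starts from at least $\tau W^*$ and ends at least at $\eta\tau W^*$. Thus $w_t(i)\ge\eta\tau W^*$ for all $i\le j$ and $t\le T$. In a round attaining the minimum, $W^*\ge j\eta\tau W^*$. □

### 4.4. Proof of Theorem 1

**Part (ii).** Let $p=\min_\theta P(\theta)$ and $C=\lceil\log_2(8/(\eta\sqrt\tau))\rceil$. Let the true type be a target $\theta_j$ with $j>1/(\eta\tau)$, numbered as in Lemma 3. Such targets form at least a fraction $1-\varepsilon$ of all types.

At the first test, if there is one, Lemma 1(b) gives $\|\nu-\nu(c^*)\|\le2\delta$. All coordinates of $\nu(c^*)$ are at least $1/5$, so Lemma 2 applies from this round on, whatever the prior was.

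The configuration now becomes idle. Working configurations are entered only by rule 2, and every fault makes the configuration idle again. A second test therefore requires a complete run of $M$ on $(n,0)$. It cannot occur before round $T_n$, and cannot occur at all if $T_n=\infty$.

A test in round $t$ also requires $m_t\ge\tau$. Since $m_t\le\sum_d\ell_t(\lambda_d)/p$, Markov's inequality and (3) give

$$\Pr(\text{a second test})\le\sum_{t\ge T_n}\frac{4\cdot2^{-t}}{\sqrt{p\tau}}\le\eta.$$

The first test is answered with a target's name with probability at most $\kappa+\zeta\le\eta$. By Lemma 3, probe $j$ is never chosen with probability at least $1-2\eta$. Against $\theta_j$, probe $j$ has expected payoff at least $1-2\eta$, and every other action has at most $2\eta$. Hence

$$R(\theta_j,P)\ge(1-2\eta)(1-4\eta)\ge1-\varepsilon.$$

**Part (i).** Let $T_n<\infty$ and fix $t_0$. Give each lure prior probability $(1-\beta)/4$ and each target $\beta/K$. All response probabilities are positive, so we can choose a rational $\beta>0$ for which $m_t>1-\tau$ for all $t<t_0$ on every play. By Lemmas 1 and 2, HBA chooses forecasts in these rounds, and the configuration starts at $(0,\mathbf 0)$ with $\xi=\mathbf 1$.

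We claim that $\mathbb E_\theta\sqrt{\ell_{t_0}(\phi)}\to0$ as $t_0\to\infty$ whenever $\theta\ne\phi$ are both lures or both targets. For lures, this follows from the remark after (3).

For targets, consider the process which follows the forecast transitions of Lemma 2 forever and tests exactly at $c^*$. Its first $t_0$ responses have the same law as those seen by HBA. At an idle configuration with $x\ne\mathbf 0$, the quantity $\max_dx_d$ falls by 1 on a regular response and rises by at most $J$ on a fault. Its drift is at most $-(1-\zeta)+\zeta J\le-1/2$, so $(0,\mathbf 0)$ is reached almost surely.

From $(0,\mathbf 0)$, the process reaches $c^*$ with probability at least $(1-\zeta)^{T_n+1}$. In any case, it becomes idle within $T_n+2$ rounds. Hence there are almost surely infinitely many tests.

The responses to successive tests are i.i.d., and their laws under $\theta$ and $\phi$ differ. Other forecasts leave $\ell_t(\phi)$ unchanged. By the law of large numbers, $\ell_t(\phi)\to0$ almost surely. Since $\sqrt{\ell_t(\phi)}$ is bounded in $L^2$, the claim follows.

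Finally, $Q$ is continuous in $\mu$, and at the point mass on $\theta$ its maximisers are the best responses to $\theta$. So there is an $\omega>0$, independent of the prior, such that HBA plays a best response whenever $\sum_{\phi\ne\theta}\mu(\phi)/\mu(\theta)<\omega$. Markov's inequality gives

$$R(\theta,P)\le\omega^{-1/2}\sum_{\phi\ne\theta}\sqrt{\frac{P(\phi)}{P(\theta)}}\;\lim_{t\to\infty}\mathbb E_\theta\sqrt{\ell_t(\phi)}.$$

Terms pairing a lure with a target vanish by (3). In the other terms, the prior ratio is 1 and the limit is at most $\mathbb E_\theta\sqrt{\ell_{t_0}(\phi)}$. Letting $t_0\to\infty$ proves $R^*=0$. □

## 5. Worst-Case Error Bounds

Theorem 1 leaves room for absolute bounds, which are useful when the horizon is long compared with the size of the game. The Utility prior of Albrecht et al. weights each type by a power of the payoff obtainable against it. With payoffs shifted to $[1,2]$, it is

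$$P_b(\theta)\propto(1+g(\theta))^b.$$

**Theorem 2.** In any response game with $k$ types, let $L=\min\{|A|,k\}$. For either form of planning, every $b>0$ and every type $\theta$,

$$R(\theta,P_b)\le110\sqrt{L/H}+\frac{2\ln k}{b}.$$

*Proof.* Some set of at most $L$ actions contains a best response to every type. For $L$ arms with rewards in $[0,1]$, the MOSS strategy has expected regret at most $49\sqrt{LT}$ over $T$ rounds (Audibert and Bubeck, 2009). For depth $h$, take $T=h$. For discounting, restart MOSS every $\lceil H\rceil$ rounds, which gives discounted regret at most $49\sqrt{2LH}/(1-e^{-1})$. In both cases,

$$V(\mu)/H\ge\sum_\phi\mu(\phi)g(\phi)-110\sqrt{L/H}.\tag{4}$$

Next, $V-F\ge V/H$. For discounting and for $h=1$, this is an equality. For $h\ge2$, extend an optimal $(h-1)$-round strategy by repeating a uniformly chosen earlier action. This shows $V\ge Fh/(h-1)$.

When the type is drawn from $P_b$, the variables $u(a_t,o_t)+F(\mu_{t+1})-V(\mu_t)$ are bounded martingale differences. Their averages tend to zero almost surely, and so also under each fixed $\theta$. Telescoping, bounded convergence and (4) give

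$$R(\theta,P_b)\le110\sqrt{L/H}+\sup_t\mathbb E_\theta\sum_\phi\mu_t(\phi)D_\phi,\qquad D_\phi=\max\{0,g(\theta)-g(\phi)\}.$$

If $D_\phi>0$, then $\mu_t(\phi)\le\mu_t(\phi)/\mu_t(\theta)\le e^{-bD_\phi/2}\ell_t(\phi)$. Two applications of Jensen's inequality now give

$$\frac b2\,\mathbb E_\theta\sum_\phi\mu_t(\phi)D_\phi\le\mathbb E_\theta\ln\sum_\phi\mu_t(\phi)e^{bD_\phi/2}\le\mathbb E_\theta\ln\Big(1+\sum_{\phi\ne\theta}\ell_t(\phi)\Big)\le\ln k.\qquad\square$$

Under discounting, no method of choosing priors, computable or not, improves the order of the first term.

**Theorem 3.** Let HBA use discounting with horizon $H$, let $k\ge10^7$, and put $\Delta=\min\{1/8,\sqrt{10^{-7}k/H}\}$. There is a response game with $k$ types, $k+1$ actions and two responses in which every prior has regret at least $\Delta/4$ against its least likely type.

*Proof.* See Appendix A. The idea is that HBA probes a type of low posterior probability too rarely to change its weight by a constant factor, even over infinite time. □

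Thus, for discounted planning and $k\ge10^7$, the supremum of $R^*$ over response games with $k$ types is $\Theta(\min\{1,\sqrt{k/H}\})$.

## 6. Conclusion

The two kinds of error bound behave differently. Compared with knowing the true type, a sufficiently boosted Utility prior is worst-case optimal up to a constant, for discounted response games with many types. Compared with the best prior for the game at hand, every algorithm can lose almost the entire payoff range. This happens even though the true type is hypothesised, every response has positive probability, and no action is irreversible.

The games in Theorem 1 have many actions relative to the horizon, as Theorem 2 requires. We leave open whether a similar result holds in $2\times2$ games against finite-state types. We also leave open whether Theorem 3 extends to fixed-depth planning. Its constants have not been optimised.

## Appendix A. Proof of Theorem 3

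The types are $1,\dots,k$, and the responses are hit and miss. Probe $i$ pays 1 on a hit and 0 on a miss. Its hit probability is $\frac12+\Delta$ under type $i$ and $\frac12-\Delta$ under the others. The safe action pays $\frac12$ and has hit probability $\frac12-\Delta$ under all types. Let type $k$ have the smallest prior probability.

We run HBA under a reference law $\mathbb P_0$, in which responses are independent with hit probability $\frac12-\Delta$. All expectations refer to this law, and $\mathbb E_t$ conditions on the past and on $a_t$.

Let $w_t(i)$ be $P(i)/P(k)$ times the likelihood ratio of type $i$ to $\mathbb P_0$, and let $W_t=\sum_iw_t(i)$. These are martingales, $\mu_t=w_t/W_t$, and $w_0(i)\ge w_0(k)=1$. Only probe $i$ changes $w_t(i)$. It multiplies this weight by a factor in $[\frac12,2]$ with mean 1 and variance

$$v=\frac{16\Delta^2}{1-4\Delta^2}\in[16\Delta^2,18\Delta^2].$$

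Subtract $\frac12$ from all payoffs and divide by $\Delta$. This does not affect HBA's choices. Now $0\le V(w)\le HW$, and $V$ is $H$-Lipschitz in each coordinate. If $w'$ denotes the updated weights,

$$Q(w,\text{probe }i)=2w(i)-W+\gamma\,\mathbb EV(w'),\qquad Q(w,\text{safe})=\gamma V(w).$$

Let $I_t$ indicate that $a_t$ is a probe. Let $I_t^i$ indicate that $a_t$ is probe $i$ and $w_t(i)\le2$.

**Step 1: two inequalities.** Since HBA maximises $Q$ and $V\ge0$,

$$\big(W_t-2w_t(a_t)\big)I_t\le\mathbb E_tV(w_{t+1})-V(w_t).\tag{5}$$

Both sides are zero in safe rounds.

Let $w^{-i}$ be $w$ with coordinate $i$ set to zero, and define

$$\Phi_i(w)=2Hw(i)-V(w)+V(w^{-i})\in[0,3Hw(i)].$$

Suppose HBA chooses probe $a$ at $w$. Bound $V(w^{-i})$ from below by using the same probe if $a\ne i$, and the safe action if $a=i$. This gives

$$V(w)-V(w^{-i})\le2w(i)-W[a=i]+\gamma\,\mathbb E\big[V(w')-V((w')^{-i})\big].$$

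Equivalently, $\Phi_i(w)\ge W[a=i]+\gamma\,\mathbb E\Phi_i(w')$.

Put $U_i=\min\{\Phi_i,6H\}$. If $w(i)\le2$, then $U_i(w)=\Phi_i(w)$, so the same inequality holds for $U_i$. Otherwise we still have $U_i(w)\ge\gamma\,\mathbb EU_i(w')$. Since $(1-\gamma)U_i\le6$, every round satisfies

$$W_tI_t^i\le U_i(w_t)-\mathbb E_tU_i(w_{t+1})+6I_t.\tag{6}$$

**Step 2: one phase.** Divide time into consecutive phases. A phase which starts with $W=y$ ends when $W$ first leaves $(y/2,2y)$. Up to and including its end, $W\in[y/4,4y]$. In this step, we condition on the start of a phase and sum over its rounds. We first truncate at a finite time, and remove the truncation by monotone convergence.

Orthogonality of martingale increments gives $v\,\mathbb E\sum w_t(a_t)^2I_t\le9y^2$. Summing (5) gives $\mathbb E\sum(W_t-2w_t(a_t))I_t\le Hy$. Using $W_t\ge y/2$ and $2x\le y/4+4x^2/y$, we obtain

$$\mathbb E\sum I_t\le4H+144/v\le9H',\qquad\text{where }H'=H+\Delta^{-2}.$$

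Summing (6) then gives

$$\mathbb E\sum I_t^i\le\frac2y(6H+54H')\le\frac{120H'}y.\tag{7}$$

**Step 3: all phases.** Consider the phases before the first one which starts with $W<k/4$. Let a phase have initial value $y$ and final value $x$, where $x$ is the limit of $W$ if the phase never ends. The conditional mean of $x$ is $y$, and

$$\frac1x-\frac1y=-\frac{x-y}{y^2}+\frac{(x-y)^2}{xy^2}.$$

The last term is non-negative, and is at least $1/(2y)$ if the phase ends. The left sides telescope, with partial sums at most $16/k$. Hence the expected sum of $1/y$ over phases which end is at most $32/k$. At most one phase does not end, and it contributes at most $4/k$.

Let $T^*$ be the first time at which $W_t<k/4$. Every round before $T^*$ lies in one of these phases, so (7) yields

$$\mathbb E\sum_{t<T^*}I_t^i\le4320\,H'/k\qquad\text{for every }i.\tag{8}$$

**Step 4: conclusion.** A round counted by $I_t^i$ changes $w_t(i)$ with conditional variance at most $4v\le72\Delta^2$. By (8), the expected sum of these variances before $T^*$ is at most

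$$\chi=311040\,(\Delta^2H+1)/k\le1/16.$$

Let $\psi(x)=\max\{0,1-x\}^2$. We have $\psi(w_0(i))=0$, and probes with $w_t(i)>2$ leave $\psi(w_t(i))$ at zero. Moreover, $\psi(x')\le\psi(x)+\psi'(x)(x'-x)+(x'-x)^2$. Thus $\mathbb E\psi(w_{t\wedge T^*}(i))\le\chi$ for all $t$ and $i$. At time $T^*$, the average of $\psi(w(i))$ over $i$ is at least $9/16$ by convexity. Hence $\mathbb P_0(T^*<\infty)\le2\chi$.

Now stop $w_t(k)$ at $T^*$ or on leaving $(\frac12,2)$, whichever comes first. Its mean squared distance from 1 is at most $\chi$, so it leaves this interval by time $T^*$ with probability at most $4\chi$. Therefore the event

$$E=\{T^*=\infty\text{ and }w_t(k)\in(\tfrac12,2)\text{ for all }t\}$$

has $\mathbb P_0(E)\ge1-6\chi\ge\frac12$. On $E$, probe $k$ is almost surely chosen only finitely often, by (8). Changing measure to type $k$,

$$\liminf_t\mathbb P_k(a_t\ne\text{probe }k)=\liminf_t\mathbb E\big[w_t(k)\,[a_t\ne\text{probe }k]\big]\ge\tfrac12\mathbb P_0(E)\ge\tfrac14.$$

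Against type $k$, every other action loses at least $\Delta$ in the original payoffs. Thus $R(k,P)\ge\Delta/4$. □
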